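# THE EXACT SPEED LIMIT OF DISTURBANCE REJECTION IN NABLA FRACTIONAL DISTRIBUTED OPTIMIZATION WITH UNRECORDED HISTORY

Claude

*Autonomous unpublished manuscript*

This paper determines how fast agents with nabla fractional dynamics of known order $\alpha\in(0,1)$ can be steered to the minimizer of a sum of smooth strongly convex functions. Each agent has an unrecorded history of at most $H$ steps and size at most $R$. It measures its state exactly from time $0$ on, and it is disturbed by an unknown constant plus Gaussian white noise of variance $\sigma^2$. Let $k\to\infty$ with $k=O(H)$ and $0\le\ln(R/\sigma)=O(\sqrt k)$. The minimax mean-square error per coordinate at step $k$, over all strictly causal protocols, is shown to be

$$(1+o(1))\,\sigma^2\exp\Big[\frac{\ln^2(R/\sigma)}{\pi^2}\Big(\frac1k-\frac1{k+H}\Big)\Big].$$

The lower bound covers nonlinear and centralized protocols. It is attained asymptotically on every strongly connected digraph with a time-varying linear extended state observer. For histories of unrestricted length, the best transient compatible with a noise variance gain $V>1$ is $e^{-c\sqrt k}$, where the supremum of $c$ is $\pi\sqrt{\ln V}$.

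*Keywords:* distributed optimization, nabla fractional difference, active disturbance rejection control, initialization problem, minimax error

*Classification:* 68W15, 26A33, 93B53, 93E20, 62C20

## 1. INTRODUCTION

For smooth strongly convex objectives, distributed optimization converges geometrically even over unbalanced digraphs [21]. When the decision variables are the states of physical agents, an optimization algorithm can serve as a reference generator for local regulators [18]. Fractional dynamics have recently entered this subject. [14] developed nabla fractional algorithms for undirected and directed graphs, and [15] added adaptive weights on directed spanning trees.

Active disturbance rejection control (ADRC) [12] collects all unknown effects in a total disturbance, which an extended state observer (ESO) estimates and the input cancels. [7] compared several such observers for fractional plants. Zeng, Wei, Zhou and Yue [22], whose work is the starting point here, combined a fractional ESO with distributed optimization. They obtained bounded errors under bounded disturbances. Under constant disturbances they obtained exact optimization, with an observer that converges at a Mittag-Leffler, hence algebraic, rate. They left directed graphs, random noise and nonlinear feedback for future study. Their two guarantees raise a basic question: how fast can a protocol converge while it keeps its amplification of disturbances bounded?

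The answer depends on the memory of the agents. A fractional system is influenced by everything that happened before its controller was switched on [13]. [2] enclosed this influence by interval observers, and [20] estimated pseudo-states under unknown initial conditions. In discrete time, [1] and [6] designed controllers and estimators from finite-memory approximations. To the best of our knowledge, the optimal rate of rejecting an unknown history has not been determined.

The closest mathematical results concern analytic continuation. [16] proved that stable approximation of analytic functions from equispaced samples is at best root-exponential. [8] constructed extrapolants that are near-minimax in the oversampled regime. [19] related the loss of accuracy to conformal maps. [4] found sharp extrapolation laws for completely monotone and Hardy functions known on a whole interval. In the present problem, both the singularities of the memory term and the discreteness of time enter the leading constant.

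This paper treats the unrecorded history as part of the total disturbance. The order is known, the states are measured exactly, and the inputs are strictly causal.

- Theorem 3.5 gives the minimax error under Gaussian noise in the regime stated in the abstract. Nonlinear feedback and centralization do not improve it, and the limit does not depend on $\alpha$.
- Theorem 3.2 gives a distributed protocol that attains this error on strongly connected digraphs.
- For histories of unrestricted length, Corollary 3.6 gives the optimal convergence exponent. It is exact for every variance gain, and asymptotically exact for large gains under bounded disturbances.
- Proposition 3.7 shows that linear observers with time-invariant weights cannot reach any root-exponential rate.

Section 2 collects the tools and states the problem. Section 3 constructs the protocol and proves its optimality. Section 4 works out two examples, and Section 5 concludes.

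## 2. PRELIMINARY

Throughout, $\alpha\in(0,1)$ is fixed and $\mathbb Z_+=\{1,2,\dots\}$. The letter $C$ denotes constants independent of $k$.

### 2.1. Nabla fractional calculus

For $t\in\mathbb Z_+$, put

$$r(t)=\frac{\Gamma(t-\alpha)}{\Gamma(1-\alpha)\Gamma(t)},\qquad p_t=r(t)-r(t+1)=\frac{\alpha r(t)}{t}=\frac{\alpha r(t+1)}{t-\alpha}. \tag{1}$$

Then $r(1)=1$, $r(t)\sim t^{-\alpha}/\Gamma(1-\alpha)$ and $\sum_tp_t\zeta^t=1-(1-\zeta)^\alpha$. Extend a sequence $x$ by $x(t)=x(a)$ for $t<a$. Summation by parts writes its Caputo difference [11] as

$${}^{\rm C}_a\nabla^\alpha_kx(k)=\sum_{j=0}^{k-a-1}r(j+1)\nabla x(k-j)=x(k)-\sum_{t\ge1}p_t\,x(k-t). \tag{2}$$

For $H\in\mathbb Z_+$, let $\mathcal H_H$ be the space of real sequences $h=(h_j)_{j\ge0}$ that are constant from index $H$ on. Let $\mathcal H_\infty$ be the space of all bounded real sequences. Write $\|h\|=\sup_j|h_j|$. The *memory term* of $h$ is

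$$\eta_h(t)=\sum_{j\ge0}p_{t+j}h_j,\qquad t\in\mathbb Z_+ .$$

**Lemma 2.1.** Fix $k\in\mathbb Z_+$ and put $\xi_l=k+l-\alpha$. For integers $0\le y<k$, let $W(y)=r(k+H-y)/r(k+H)$ if $H<\infty$, and $W(y)=1$ if $H=\infty$. Then $1\le W(y)\le1+y/H$, and the following hold.

(i) Every $h\in\mathcal H_H$ satisfies

$$\eta_h(k-y)=W(y)\Big[\eta_h(k)+\sum_{0\le l<H}\omega_l\Big(\frac1{\xi_l-y}-\frac1{\xi_l}\Big)\Big] \tag{3}$$

with real $\omega_l$. Here $|\omega_l|\le H^2\|h\|$ if $H<\infty$, and $|\omega_l|\le\|h\|$ if $H=\infty$.

(ii) Let $H<\infty$. For any reals $\omega_*,\omega_1,\dots,\omega_{H-1}$ there is $h\in\mathcal H_H$ with $h_0=0$ and

$$\eta_h(k-y)=W(y)\Big[\omega_*+\sum_{l=1}^{H-1}\frac{\omega_l}{\xi_l-y}\Big],\qquad \|h\|\le\frac{|\omega_*|+\sum_l|\omega_l|}{\alpha\,r(k+H)}.$$

*Proof.* Let $H<\infty$. By (1), $W(y)=\prod_{t=k+H-y}^{k+H-1}t/(t-\alpha)\ge1$. Replacing $\alpha$ by $1$ and telescoping gives the upper bound.

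Next, $\eta_h(t)=\sum_{j<H}h_jp_{t+j}+h_Hr(t+H)$, and (1) gives

$$\frac{p_{t+j}}{r(t+H)}=\frac{\alpha}{t+j-\alpha}\prod_{i=j+1}^{H-1}\frac{t+i}{t+i-\alpha}.$$

This rational function of $t$ vanishes at infinity and has simple poles at $t=\alpha-l$, $j\le l<H$. In the residue at $\alpha-l$, each index $i\notin\{j,l\}$ contributes $1+\alpha/(i-l)$. These factors lie in $(0,1)$ for $i<l$, and their product over $i>l$ is at most $H$. The remaining factor has modulus at most $1$. Partial fractions with $t=k-y$ now give (3).

For $H=\infty$, use the beta integral $p_t=\frac{\sin\pi\alpha}{\pi}\int_0^1u^{t-\alpha-1}(1-u)^\alpha\,du$ and define $\omega_l$ by

$$\sum_l\omega_lu^l=\frac{\sin\pi\alpha}{\pi}(1-u)^\alpha\sum_jh_ju^j .$$

Then $|\omega_l|\le2\|h\|/\pi$. Moreover, $\eta_h(k-y)-\eta_h(k)=\int_0^1u^{k-y-\alpha-1}(1-u^y)\sum_l\omega_lu^l\,du$. Termwise integration converges absolutely and gives (3).

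For (ii), let $U_m(t)=\alpha r(t+m+1)/(t-\alpha)$. By (1),

$$U_0(t)=p_t,\qquad (m+\alpha)U_m(t)=mU_{m-1}(t)+\alpha p_{t+m}.$$

Hence $\alpha r(t+H)/(t+l-\alpha)=U_{H-1-l}(t+l)$ is a convex combination of $p_{t+l},\dots,p_{t+H-1}$, with weights independent of $t$. The term $r(t+H)$ is produced by $h_H$. Superposition proves (ii). □

### 2.2. Convexity and graphs

Agent $i\in\{1,\dots,N\}$ knows a function $f_i:\mathbb R^n\to\mathbb R$ and can evaluate its gradient at any point. The agents communicate over a digraph $\mathcal G$.

**Assumption 1.** $\mathcal G$ is strongly connected, and each agent knows its out-degree.

**Assumption 2.** Each $f_i$ is strongly convex and has a Lipschitz gradient.

Let $x^*$ minimize $\sum_if_i$. Let $A$ be row stochastic and $\tilde A$ column stochastic, with $(i,j)$ entries positive exactly when $j=i$ or $j$ sends to $i$.

**Lemma 2.2.** (Xin and Khan [21, Theorem 1]) Under Assumptions 1 and 2, let $z_i(0)=0$, $v_i(0)=\nabla f_i(0)$ and

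$$\begin{cases}z_i(k+1)=\sum_jA_{ij}z_j(k)-\rho v_i(k),\\ v_i(k+1)=\sum_j\tilde A_{ij}\big[v_j(k)+\nabla f_j(z_j(k+1))-\nabla f_j(z_j(k))\big].\end{cases} \tag{4}$$

For sufficiently small $\rho>0$, there is $\varrho\in(0,1)$ with $\|z_i(k)-x^*\|\le C\varrho^k$.

### 2.3. Analytic functions

The next change of variable opens a slit of the Riemann sphere $\hat{\mathbb C}$ into a strip. For $0<Y<Z\le\infty$, define $\kappa$ and $y(s)$ by

$$\frac1\kappa=\frac1Y-\frac1Z,\qquad \frac1{y(s)}=\frac1Z+\frac{\coth^2(s/\sqrt\kappa)}{\kappa}=\frac1Y+\frac1{\kappa\sinh^2(s/\sqrt\kappa)}. \tag{5}$$

**Lemma 2.3.** The map $G\mapsto G\circ y$ is a bijection from the analytic functions on $\hat{\mathbb C}\setminus[Y,Z]$ onto the even analytic functions on $|\operatorname{Im}s|<\pi\sqrt\kappa/2$. The function $y$ maps $[0,\infty)$ onto $[0,Y)$, with inverse

$$s(y)=\int_0^y\frac{dt}{2\sqrt t\,(1-t/Y)\sqrt{1-t/Z}}\ \ge\sqrt y . \tag{6}$$

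If $Y<\xi<Z$, $0<\theta<\pi/2$ and $|\operatorname{Im}s|\le\theta\sqrt\kappa$, then

$$\Big|\frac1{\xi-y(s)}-\frac1\xi\Big|\le\frac{Y}{\xi(\xi-Y)\cos^2\theta}. \tag{7}$$

*Proof.* Put $\zeta=s/\sqrt\kappa$. The odd function $\tanh\zeta$ maps $|\operatorname{Im}\zeta|<\pi/2$ conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. So the even analytic functions of $\zeta$ are the analytic functions of $\tanh^2\zeta\in\mathbb C\setminus[1,\infty)$. By (5), $y$ is a Möbius function of $\tanh^2\zeta$ that sends $[1,\infty]$ to $[Y,Z]$. This proves the first claim. Differentiating (5) gives (6).

For (7), choose a real $\nu$ with $\tanh^2\nu=\kappa(1/\xi-1/Z)$. Then $\cosh^{-2}\nu=\kappa(1/Y-1/\xi)$ and

$$\frac1{\xi-y}-\frac1\xi=\frac{\kappa}{\xi^2(\coth^2\zeta-\tanh^2\nu)}=\frac{Y}{\xi(\xi-Y)}\cdot\frac{\sinh^2\zeta}{\cosh(\zeta+\nu)\cosh(\zeta-\nu)}.$$

With $u=\operatorname{Re}\zeta$, the last denominator has modulus at least $\cos^2\theta\,\cosh(u+\nu)\cosh(u-\nu)\ge\cos^2\theta\,\cosh^2u$. Also $|\sinh\zeta|\le\cosh u$. □

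For $\lambda>0$, let $\mathcal B_\lambda$ be the space of even entire functions of exponential type at most $2\lambda$ that are real and bounded on $\mathbb R$. Write $\|b\|=\sup_{\mathbb R}|b|$. Three classical facts [3] are used for $b\in\mathcal B_\lambda$.

- $|b(s)|\le\|b\|e^{2\lambda|\operatorname{Im}s|}$. Hence bounded sequences in $\mathcal B_\lambda$ have subsequences converging locally uniformly to elements of $\mathcal B_\lambda$.
- Bernstein's inequality $\|b'\|\le2\lambda\|b\|$ holds.
- A nonzero $b$ has $O(t)$ zeros in $|s|\le t$. Hence it cannot vanish at all the points $\sqrt j$, $j\in\mathbb Z_+$.

Let $\mathcal A_\lambda$ be the set of summable real sequences $\gamma=(\gamma_j)_{j\ge0}$ such that

$$\gamma_0=1,\qquad \sum_{j\ge0}\gamma_j\,b(\sqrt j)=0\quad\text{for all }b\in\mathcal B_\lambda .$$

The following lemma solves the limiting form of the control problem.

**Lemma 2.4.** Let $\lambda>0$.

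(i) For each $V>e^{\lambda^2}$, some $\gamma\in\mathcal A_\lambda$ has $\|\gamma\|_2^2<V$. Also, some $\gamma\in\mathcal A_\lambda$ has $\|\gamma\|_1\le C_0(1+\lambda^2)e^{\lambda^2/2}$, where $C_0$ is an absolute constant.

(ii) For each $V\in(1,e^{\lambda^2})$, some $b\in\mathcal B_\lambda$ satisfies $|b(s)|\le C/(1+s^2)$ on $\mathbb R$, $b(0)>0$ and

$$b(0)^2>(V-1)\sum_{j\ge1}b(\sqrt j)^2 . \tag{8}$$

*Proof.* Let $\ell_y(u)=\sum_{m\ge0}(-y)_mu^m/(m!)^2$, where $(\cdot)_m$ is the rising factorial. This function solves $\Lambda\ell_y=y\ell_y$, where $\Lambda\varphi=-u\varphi''-(1-u)\varphi'$. The functions $\ell_0=1,\ell_1,\ell_2,\dots$ are the Laguerre polynomials, an orthonormal basis of $L^2((0,\infty),e^{-u}du)$ [17].

For real $\varphi\in C_c^\infty(0,\infty)$, put $\tilde\varphi(y)=\int\varphi\,\ell_y\,e^{-u}du$. Integration by parts and Parseval's identity give

$$y\tilde\varphi(y)=\widetilde{\Lambda\varphi}(y),\qquad\sum_{j\ge0}\tilde\varphi(j)^2=\int\varphi^2e^{-u}du. \tag{9}$$

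(i) Take $\varphi$ supported in $(\lambda^2,\infty)$ with $\int\varphi e^{-u}du=1$, and put $\gamma_j=\tilde\varphi(j)$. Then $\gamma_0=1$. By (9) and the Cauchy–Schwarz inequality,

$$\|\gamma\|_1\le1+\frac{\pi}{\sqrt6}\Big(\int(\Lambda\varphi)^2e^{-u}du\Big)^{1/2}. \tag{10}$$

To prove $\gamma\in\mathcal A_\lambda$, let $b\in\mathcal B_\lambda$. Take $\epsilon>0$ so small that $\varphi$ is supported beyond $\mu^2$, where $\mu=\lambda+\epsilon$. Define an entire function $F$ by

$$F(s^2)=b(s)\Big(\frac{\sin\epsilon s}{\epsilon s}\Big)^2 .$$

Then $|F(y)|\le Ce^{2\mu\sqrt{|y|}}$ and $F(j)=O(1/j)$. So $\psi=\sum_jF(j)\ell_j$ lies in $L^2(e^{-u}du)$.

The function $E(\zeta)=\int_0^\infty\psi(u)e^{-u}e^{-\zeta u}du$ is analytic for $\operatorname{Re}\zeta>-1/2$. Since $(-u)^m/m!=\sum_j(-1)^{m-j}\binom mj\ell_j(u)$, its $m$th Taylor coefficient at $0$ is the forward difference $\Delta^mF(0)$. This difference is an average of $F^{(m)}$ over $[0,m]$. Cauchy's estimate on circles of radius $m^2/\mu^2$ and Stirling's formula give, for $m\ge1$,

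$$|\Delta^mF(0)|\le C\,m!\,(\mu^2/m^2)^me^{2m}\le C'\,m\,\mu^{2m}/m!\,.$$

Thus $E$ extends to an entire function of exponential type at most $\mu^2$. By the Paley–Wiener theorem, $\psi=0$ almost everywhere on $(\mu^2,\infty)$. Therefore $\sum_j\gamma_jF(j)=\int\varphi\psi e^{-u}du=0$. Letting $\epsilon\to0$, dominated convergence gives $\gamma\in\mathcal A_\lambda$.

If $\varphi$ approaches $e^{\lambda^2}\mathbf 1_{(\lambda^2,\infty)}$ in $L^2(e^{-u}du)$, then $\|\gamma\|_2^2\to e^{\lambda^2}$ by (9). For the second assertion, apply (10) to $\varphi(u)=e^{\lambda^2}\varphi_0(u-\lambda^2)$, where $\varphi_0\in C_c^\infty(0,1)$ is fixed and $\int\varphi_0e^{-u}du=1$.

(ii) Take $\varphi$ supported in $(0,\lambda^2)$, and put $b(s)=\tilde\varphi(s^2)$. For $0<t<1$ one has $(|y|)_mt^m/m!\le(1-t)^{-|y|}$, and hence $|\ell_y(u)|\le(1-t)^{-|y|}e^{u/t}$. The choice $t=\lambda/|s|$ gives $|b(s)|\le Ce^{2\lambda|s|}$ for $|s|\ge2\lambda$.

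For $y>0$, the function $I=\ell_y^2+u(\ell_y')^2/y$ satisfies $I(0)=1$ and $I'=(2u-1)(\ell_y')^2/y\le2I$. Thus $|\ell_y(u)|\le e^u$. Together with (9), this gives $|b(s)|\le C/(1+s^2)$ on $\mathbb R$.

Now let $\varphi$ approach $\mathbf 1_{(0,\lambda^2)}$, and put $P=1-e^{-\lambda^2}$. Then $b(0)\to P$ and $\sum_{j\ge1}b(\sqrt j)^2\to P-P^2$. Since $P^2/(P-P^2)=e^{\lambda^2}-1$, inequality (8) follows. □

### 2.4. Problem description

The agents have the dynamics used in [22],

$${}^{\rm C}_a\nabla_k^\alpha x_i(k)=u_i(k)+q_i(k),\qquad q_i(k)=\bar q_i+w_i(k),\qquad k\ge1, \tag{11}$$

with $x_i(k)\in\mathbb R^n$. They start at an integer time $a\le0$, and the protocol is switched on at time $0$. Fix $R>0$ and let $H\in\mathbb Z_+\cup\{\infty\}$.

**Assumption 3.** $a\ge-H$ and $\|x_i(t)\|\le R$ for $a\le t\le0$. The constants $\bar q_i\in\mathbb R^n$ are arbitrary.

A choice of $a$, histories and constants satisfying Assumption 3 is called a *scenario*.

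**Assumption 4.** The vectors $w_i(k)$ are independent with distribution $\mathcal N(0,\sigma^2I_n)$, $\sigma>0$.

A *protocol* chooses the inputs at time $k$ as measurable functions of the states of all agents at times $0,\dots,k-1$. It may be nonlinear, time-varying and centralized. It may use $\alpha$, $R$, $H$, $\sigma$ and all the $f_i$, but it is not told the scenario.

This setting differs from [22] in two respects. There the protocol starts at time $a$, and $u_i(k)$ depends implicitly on $x_i(k)$. Here an earlier start of the agents is allowed, and a state cannot be sampled before the input that produces it has been applied.

By (2), equation (11) is equivalent to

$$x_i(k)=u_i(k)+\sum_{t=1}^{k-1}p_tx_i(k-t)+d_i(k),\qquad d_i(k)=\bar q_i+w_i(k)+\sum_{j\ge0}p_{k+j}x_i(-j). \tag{12}$$

The sequence $d_i$ is the total disturbance. When choosing $u_i(k)$, agent $i$ can compute $d_i(1),\dots,d_i(k-1)$ from the first equation. The quantity to be determined is

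$$\mathcal E(k,H,\sigma)=\inf_{\text{protocols}}\ \sup_{\text{scenarios}}\ \max_i\frac{\mathbb E\|x_i(k)-x^*\|^2}{n\sigma^2}.$$

In all asymptotic statements, $k\to\infty$, and $H$ may depend on $k$ provided that $k/H$ stays bounded. This includes $H=\infty$. The *effective horizon* is

$$T_k=\Big(\frac1k-\frac1{k+H}\Big)^{-1}=k\Big(1+\frac kH\Big).$$

## 3. MAIN RESULTS

This section constructs an observer and a protocol, and then proves that they cannot be improved.

### 3.1. The design of the ESO

Fix a variance gain $V>1$ and a peak gain $K$. At time $k$, let $g=(g_0,\dots,g_{k-1})$ solve the convex program

$$\begin{aligned}\varepsilon_k=\min_g\ &\sup_{h\in\mathcal H_H,\ \|h\|\le1}\Big|\sum_{j<k}g_j\eta_h(k-j)\Big|\\ \text{s.t. }\ &g_0=1,\quad\textstyle\sum_jg_j=0,\quad\|g\|_2^2\le V,\quad\|g\|_1\le K.\end{aligned} \tag{13}$$

If the constraints are infeasible, take $g=(1,0,\dots,0)$. The weights can be computed offline and depend on neither $R$ nor $\sigma$. The extended state $d_i(k)$ is estimated by

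$$\hat d_i(k)=-\sum_{j=1}^{k-1}g_j\,d_i(k-j). \tag{14}$$

**Theorem 3.1.** Let $k/H$ be bounded and $c>0$. Suppose that either

(a) $c<\pi\sqrt{\ln V}$ and $K$ is sufficiently large in terms of $c$ and $V$, or

(b) $K>2C_0(1+c^2/\pi^2)e^{c^2/(2\pi^2)}$ and $V=K^2$.

Then, for all large $k$, program (13) is feasible and $\varepsilon_k\le e^{-c\sqrt{T_k}}$.

*Proof.* In both cases, Lemma 2.4(i) provides $\lambda>c/\pi$ and $\gamma\in\mathcal A_\lambda$ with $\|\gamma\|_2^2<V$ and $2\|\gamma\|_1<K$. Fix $c'\in(c,\pi\lambda)$ and put $\delta=e^{-c'\sqrt{T_k}}$. The main task is to prove that

$$\tau_k:=\sup\Big\{\Big|\sum_{j<k}\gamma_j\eta_h(k-j)\Big|:\ h\in\mathcal H_H,\ \max_{1\le t\le k}|\eta_h(t)|\le1,\ \delta\|h\|\le1\Big\}\to0. \tag{15}$$

For each $k$, take any $h$ allowed in (15). In Steps 1 and 2, replace $H$ by $\infty$ whenever $H>k^2$. This enlarges $\mathcal H_H$ and changes the effective horizon by a factor $1+o(1)$.

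*Step 1: approximation from $\mathcal B_\lambda$.* Use (5) with $Y=k-2$ and $Z=k+H$, so that $\kappa/T_k\to1$. Choose $\theta\in(0,\pi/2)$, $\beta>0$ and $\Psi>0$ with

$$c'+\beta\theta^2<2\lambda\theta,\qquad\beta\Psi^2>c'.$$

Let $G(y)$ be the bracket in (3). Then $|\omega_l|\le k^4/\delta$ and $\xi_l\ge\xi_l-Y\ge l+1$. By (7), $G(y(s))$ is analytic on the strip of Lemma 2.3, and it is bounded by $Ck^5/\delta$ for $|\operatorname{Im}s|\le\theta\sqrt\kappa$. Define

$$F_k(s)=G(y(s))\,e^{-\beta s^2/\sqrt\kappa}.$$

This function is even, and real on $\mathbb R$. Shifting the line of integration to $\operatorname{Im}s=\pm\theta\sqrt\kappa$ bounds its Fourier transform by

$$|\widehat F_k(\nu)|\le Ck^6\delta^{-1}e^{(\beta\theta^2-\theta|\nu|)\sqrt\kappa}.$$

Let $b_k\in\mathcal B_\lambda$ be the inverse transform of $\widehat F_k\mathbf 1_{[-2\lambda,2\lambda]}$. The choices of $\theta$, $\beta$ and $\Psi$ give, for real $s$,

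$$\sup_{s}|F_k(s)-b_k(s)|\to0,\qquad\sup_{|s|\ge\Psi\sqrt\kappa}|F_k(s)|\to0. \tag{16}$$

Consider the nodes $s_j=s(j)$, $0\le j<Y$. Since $W\ge1$, one has $|F_k(s_j)|\le1$. For fixed $j$, (6) gives $s_j\to\sqrt j$.

*Step 2: compactness.* By (5) and $\kappa=O(Y)$, there is $\vartheta<1$ such that $y(s)\le\vartheta Y$ for $0\le s\le\Psi\sqrt\kappa$. On this range, (6) gives $s(y)\le C\sqrt y$ and $s'(y)\le C/\sqrt y$. Hence there is $s_*$, independent of $k$, such that every point of $[s_*,\Psi\sqrt\kappa]$ lies within $1/(4\lambda)$ of a node. Bernstein's inequality and (16) yield, for large $k$,

$$|b_k(s)|\le2+\tfrac12\|b_k\|\qquad(s\in\mathbb R,\ |s|\ge s_*).$$

Suppose that $\|b_k\|\to\infty$ along a subsequence. Then $|b_k|/\|b_k\|$ eventually attains the value $1$ on $[-s_*,s_*]$. A further subsequence of $b_k/\|b_k\|$ converges to a nonzero element of $\mathcal B_\lambda$ that vanishes at every $\sqrt j$. This is impossible, so $\|b_k\|$ is bounded.

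Every subsequence therefore has a further subsequence along which $b_k\to b\in\mathcal B_\lambda$ locally uniformly. Along it, for each fixed $j$,

$$\eta_h(k-j)=W(j)\,e^{\beta s_j^2/\sqrt\kappa}F_k(s_j)\to b(\sqrt j).$$

By dominated convergence, the sum in (15) tends to $\sum_j\gamma_jb(\sqrt j)=0$. This proves (15).

*Step 3: duality.* This step is the usual duality argument of optimal recovery, see [9]. Equip $\mathbb R^k\times\mathcal H_H$ with the maximum norm. The sum in (15) is a linear functional of norm $\tau_k$ on the subspace of pairs $\big((\eta_h(k-j))_{j<k},\,\delta h\big)$. Its Hahn–Banach extension gives $e\in\mathbb R^k$ with $\|e\|_1\le\tau_k$ and

$$\Big|\sum_{j<k}(\gamma_j-e_j)\eta_h(k-j)\Big|\le\tau_k\delta\|h\|\qquad(h\in\mathcal H_H).$$

Put $g'_j=(\gamma_j-e_j)/(1-e_0)$ for $j<k$, and $g'_j=0$ otherwise. Then, for large $k$,

$$g_0'=1,\qquad\|g'-\gamma\|_1\to0,\qquad\Big|\sum_{j<k}g_j'\eta_h(k-j)\Big|\le e^{-c'\sqrt{T_k}}\|h\|. \tag{17}$$

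*Step 4: removal of constants.* Fix $m\in\mathbb Z_+$ with $\|\gamma\|_2+\|\gamma\|_1/\sqrt m<\sqrt V$. Take $g'$ from (17) for the time $k-m$ and the history length $H+m$. Let $g$ be the convolution of $g'$ with $(1,-1/m,\dots,-1/m)\in\mathbb R^{m+1}$. Then

$$g_0=1,\qquad\sum_jg_j=0,\qquad\|g\|_1\le2\|g'\|_1,\qquad\|g\|_2\le\|g'\|_2+\|g'\|_1/\sqrt m .$$

So $g$ is feasible for large $k$.

For $h\in\mathcal H_H$, the sequence $t\mapsto\eta_h(t+i)$ is the memory term of $h$ preceded by $i$ zeros. Hence

$$\eta_h(t+m)-\frac1m\sum_{i=0}^{m-1}\eta_h(t+i)=\eta_{h'}(t)$$

for some $h'\in\mathcal H_{H+m}$ with $\|h'\|\le2\|h\|$. Now (17) gives $\varepsilon_k\le2e^{-(c'+o(1))\sqrt{T_k}}$, which completes the proof. □

### 3.2. Algorithm construction

Following the reference generator idea of [18], each agent runs (4) with a small step $\rho$, runs the observer (14), and applies

$$u_i(k)=z_i(k)-\sum_{t=1}^{k-1}p_tx_i(k-t)-\hat d_i(k). \tag{18}$$

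The three terms supply the reference, cancel the recorded memory, and compensate the total disturbance. Only (4) requires communication.

**Theorem 3.2.** Let Assumptions 1–3 and the hypotheses of Theorem 3.1 hold. There is $k_0$, independent of the scenario and of $w$, such that protocol (18) satisfies

$$\|x_i(k)-x^*\|\le K\max_{1\le t\le k}\|w_i(t)\|+Re^{-c\sqrt{T_k}}\qquad(k\ge k_0) \tag{19}$$

for every $i$ and every sequence $w$. Under Assumption 4, for every $\sigma>0$,

$$\mathbb E\|x_i(k)-x^*\|^2\le nV\sigma^2+R^2e^{-2c\sqrt{T_k}}\qquad(k\ge k_0). \tag{20}$$

*Proof.* Substitute (18) into (12). Since $\sum_jg_j=0$, the constant $\bar q_i$ drops out, and

$$x_i(k)-x^*=\sum_{j<k}g_jw_i(k-j)+\Big[z_i(k)-x^*+\sum_{j<k}g_j\sum_{l\ge0}p_{k-j+l}\,x_i(-l)\Big].$$

Testing against unit vectors shows that the double sum has norm at most $R\varepsilon_k$. So the bracket is deterministic and has norm at most $C\varrho^k+R\varepsilon_k$. The last estimate in the proof of Theorem 3.1 and $T_k=O(k)$ bound this by $Re^{-c\sqrt{T_k}}$ for large $k$. The constraints on $\|g\|_1$ and $\|g\|_2$ give (19) and (20). □

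**Remark 3.3.** The extremal function $e^{\lambda^2}\mathbf 1_{(\lambda^2,\infty)}$ in Lemma 2.4(i) has Laguerre coefficients with generating function

$$\exp\Big(-\frac{\lambda^2\zeta}{1-\zeta}\Big)=\lim_{m\to\infty}\Big(\frac{1-\zeta}{1-(1-\lambda^2/m)\zeta}\Big)^m .$$

The ideal error filter is thus a cascade of very many slow first-order disturbance observers, whose bandwidths add up to $\lambda^2=\ln V$.

### 3.3. Optimality

The next lemma constructs histories that are hard to detect before time $k$ but have a large effect at time $k$.

**Lemma 3.4.** Let $k/H$ be bounded, and let $b\in\mathcal B_\lambda$ satisfy $|b(s)|\le C/(1+s^2)$ on $\mathbb R$. There are $h=h^{(k)}\in\mathcal H_{\min\{H,k^2\}}$ with $h_0=0$ such that

$$\|h\|\le e^{(\pi\lambda+o(1))\sqrt{T_k}},\qquad\sum_{j=0}^{k-1}\big[\eta_h(k-j)-b(\sqrt j)\big]^2\to0 .$$

*Proof.* Replace $H$ by $\min\{H,k^2\}$, which changes $T_k$ by a factor $1+o(1)$. Let $D=\lceil k^{3/4}\rceil$. Use (5) with $Y=k+D$ and $Z=k+H-D$, so that $\kappa/T_k\to1$.

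By Lemma 2.3, $b=G\circ y$, where $G$ is analytic on $\hat{\mathbb C}\setminus[Y,Z]$. It is bounded by $M=\|b\|e^{\pi\lambda\sqrt\kappa}$ and commutes with complex conjugation. Collapsing Cauchy's integral onto the slit gives

$$G(y)=G(\infty)+\int_Y^Z\frac{\omega(\xi)}{\xi-y}\,d\xi, \tag{21}$$

where $G(\infty)$ and $\omega$ are real and bounded by $M$.

The integral must be replaced by poles on the grid $\xi_l=k+l-\alpha$. Put $m=\lceil\sqrt{k/\ln k}\,\rceil$. Given $\xi\in[Y,Z]$, choose $l$ with $\xi_l\le\xi<\xi_{l+1}$. For large $k$, one has $D\le l$ and $l+m\le H$. Let $L_0,\dots,L_{m-1}$ be the Lagrange polynomials of the nodes $\xi_l,\dots,\xi_{l+m-1}$. Then $|L_i(\xi)|\le\binom{m-1}{i}$. For $0\le y\le k-1$,

$$\Big|\frac1{\xi-y}-\sum_{i}\frac{L_i(\xi)}{\xi_{l+i}-y}\Big|=\frac1{\xi-y}\prod_i\frac{|\xi_{l+i}-\xi|}{\xi_{l+i}-y}\le\Big(\frac mD\Big)^m\le e^{-\frac14\sqrt{k\ln k}} .$$

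Insert this into (21). Since $HM=e^{O(\sqrt k)}$, it follows that, uniformly for $0\le y\le k-1$,

$$G(y)=G(\infty)+\sum_{l=D}^{H-1}\frac{\omega_l}{\xi_l-y}+o(1/k),\qquad\sum_l|\omega_l|\le2^mHM .$$

Lemma 2.1(ii) now provides $h$ with $h_0=0$. Its norm is as claimed, because $2^mH/r(k+H)=e^{o(\sqrt k)}$.

Finally, $W$ is uniformly bounded, so $\eta_h(k-j)=W(j)b(s(j))+o(1/k)$ uniformly in $j$. By (6), $W(j)b(s(j))$ is bounded in modulus by $C/(1+j)$, and it tends to $b(\sqrt j)$ for fixed $j$. Dominated convergence finishes the proof. □

**Theorem 3.5.** Let Assumptions 1–4 hold. Let $k\to\infty$, with $H$ and $\sigma$ depending on $k$ so that $k/H$ is bounded and $0\le\ln(R/\sigma)=O(\sqrt k)$. Then

$$\mathcal E(k,H,\sigma)=\exp\Big[\frac{\ln^2(R/\sigma)}{\pi^2}\Big(\frac1k-\frac1{k+H}\Big)\Big]+o(1). \tag{22}$$

The same formula holds if the infimum is restricted to the distributed protocols (18).

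*Proof.* By passing to subsequences, assume that $\ln(R/\sigma)/(\pi\sqrt{T_k})\to\lambda_0\in[0,\infty)$. It must be shown that $\mathcal E\to e^{\lambda_0^2}$.

*Upper bound.* Take $V>e^{\lambda_0^2}$ and $c\in(\pi\lambda_0,\pi\sqrt{\ln V})$. The last term of (20) is $o(\sigma^2)$. So (18) gives $\limsup\mathcal E\le V$. Now let $V\downarrow e^{\lambda_0^2}$.

*Lower bound.* The noise $w_i(k)$ is independent of all other terms on the right of (12), so $\mathcal E\ge1$. This settles the case $\lambda_0=0$.

Otherwise, take $0<\lambda<\lambda_0$ and $1<V<e^{\lambda^2}$. Take $b$ from Lemma 2.4(ii) and $h$ from Lemma 3.4. Put $S_k^2=\sum_{t=1}^{k-1}\eta_h(t)^2$ and $\Theta=R/(\sqrt n\,\|h\|)$. Then

$$\eta_h(k)\to b(0),\qquad S_k^2\to\sum_{j\ge1}b(\sqrt j)^2>0,\qquad\sigma/\Theta\to0. \tag{23}$$

Let $\chi\in\mathbb R^n$ be independent of the noise, with independent coordinates of density $\Theta^{-1}\cos^2(\pi u/(2\Theta))$ on $[-\Theta,\Theta]$. This density has Fisher information $\pi^2/\Theta^2$. Take $a=-\min\{H,k^2\}$ and give agent $1$ the history $x_1(-j)=h_j\chi$. Set the other histories and all $\bar q_i$ to zero. Every value of $\chi$ gives a scenario, and all states vanish at time $0$.

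Fix any protocol. By induction on (12), the states before time $k$ and the inputs at time $k$ are functions of

$$d_1(t)=\eta_h(t)\chi+w_1(t),\qquad1\le t<k,$$

and of the noise of the other agents. Therefore

$$x_1(k)-x^*=w_1(k)+\eta_h(k)(\chi-\hat\chi)$$

for an estimator $\hat\chi$ based on these data.

The van Trees inequality [10] bounds the Bayes mean-square error of a scalar parameter below by the reciprocal of the total Fisher information of the data and the prior. For each coordinate of $\chi$, this total is $S_k^2/\sigma^2+\pi^2/\Theta^2$. A supremum over scenarios dominates an average, so

$$\mathcal E(k,H,\sigma)\ge1+\frac{\eta_h(k)^2}{S_k^2+\pi^2\sigma^2/\Theta^2}.$$

By (23) and (8), $\liminf\mathcal E\ge V$. Let $V\uparrow e^{\lambda^2}$ and then $\lambda\uparrow\lambda_0$. □

For $H=\infty$ one has $T_k=k$, and a single protocol serves all times and all noise levels. Let $c_2(V)$ be the supremum of the $c$ for which some protocol and some $k_0$ satisfy (20) for all scenarios and all $\sigma>0$. Define $c_\infty(K)$ in the same way from (19), with all sequences $w$.

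**Corollary 3.6.** Let Assumptions 1–3 hold with $H=\infty$. Then

$$c_2(V)=\pi\sqrt{\ln V}\quad\text{for every }V>1,\qquad c_\infty(K)\sim\pi\sqrt{2\ln K}\quad\text{as }K\to\infty .$$

Moreover, every protocol satisfying (19) with $K\ge1$ has $c\le\pi\sqrt{\ln(1+(K-1)^2)}$. In particular, with a finite gain, the transient in (19) or (20) cannot be replaced by a geometric one.

*Proof.* Theorem 3.2 gives $c_2(V)\ge\pi\sqrt{\ln V}$. Suppose that (20) holds with a larger $c$. Choose $\lambda_0\in(\sqrt{\ln V},c/\pi)$ and $\sigma=Re^{-\pi\lambda_0\sqrt k}$. Then $\mathcal E\le V+o(1)$, whereas (22) gives $\mathcal E\to e^{\lambda_0^2}>V$. This proves the first formula.

Next, suppose that (19) holds with $c>0$. Take $0<\lambda<c/\pi$ and $1<V<e^{\lambda^2}$, and let $b$, $h$, $S_k$ be as in the preceding proof. Fix $\chi\in\mathbb R^n$ with $\|\chi\|=R/\|h\|$. Consider the two cases

$$x_1(-j)=\pm h_j\chi,\qquad w_1(t)=\mp\eta_h(t)\chi\ \ (t<k),\qquad w_1(k)=\pm S_k\chi,$$

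with all other data zero. In both, $d_1(t)=0$ for $t<k$, so the protocol applies the same inputs. The two values of $x_1(k)$ differ by $2(\eta_h(k)+S_k)\chi$. Hence (19) forces

$$\eta_h(k)+S_k\le KS_k+\|h\|e^{-c\sqrt k}.$$

The last term tends to zero, so (8) gives $V-1\le(K-1)^2$. Letting $V\uparrow e^{\lambda^2}$ and $\lambda\uparrow c/\pi$ proves the upper bound on $c$.

Finally, for any $\epsilon\in(0,1)$, case (b) of Theorem 3.1 allows $c=(1-\epsilon)\pi\sqrt{2\ln K}$ when $K$ is large. This matches the upper bound. □

The dependence of the weights in (13) on $k$ cannot be dropped. The last step of the next proof is an elementary case of the quasi-analyticity phenomenon studied by Carleson [5].

**Proposition 3.7.** Let $(g_j)_{j\ge0}$ be a fixed real sequence with $g_0=1$, and let $c>0$. The estimation error $\sum_{j<k}g_jd(k-j)$ cannot be $O(e^{-c\sqrt k})$ both for the constant $d(t)=1$ and for the memory term $d(t)=p_{t+1}$.

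*Proof.* Suppose that both bounds hold. The first gives $g_j=O(e^{-c\sqrt j})$, so $Q(\zeta)=\sum_jg_j\zeta^j$ is smooth on $[0,1]$. The second shows that $Q(\zeta)[1-\alpha\zeta-(1-\zeta)^\alpha]$ is smooth there. Hence $(1-\zeta)^\alpha Q(\zeta)$ is smooth as well. Since $\alpha$ is not an integer, $Q$ must vanish to infinite order at $1$. Thus $\sum_jg_jj^m=0$ for all integers $m\ge0$.

The function $\sum_jg_j\cos(\nu\sqrt j)$ is analytic for $|\operatorname{Im}\nu|<c$, and all its Taylor coefficients at $0$ vanish. So it is identically zero. But its mean value over the real line is $g_0=1$, a contradiction. □

## 4. EXAMPLES

The two examples below are analytical. They compare agents with and without hidden memory under Assumptions 1–4.

**Example 4.1.** Suppose it is known that $a=0$, so that the protocol starts together with the agents, as in [22]. The memory term in (12) is then $r(k)x_i(0)$, which is known. Subtract it, estimate $\bar q_i$ by the sample mean, and apply (18). This gives

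$$\mathbb E\|x_i(k)-x^*\|^2\le n\sigma^2\frac{k}{k-1}+C\varrho^{2k}\qquad(k\ge2).$$

The same bound holds for integer-order agents with any history. In both cases, the error comes within a fixed factor $V>1$ of the noise floor $n\sigma^2$ after $O(\ln(1/\sigma))$ steps as $\sigma\to0$. The algebraic rate in [22] is therefore a property of that design, and is not imposed by the agents.

**Example 4.2.** Let $H=\infty$ and $V>1$. Let $k_V(\sigma)$ be the first time from which $\mathcal E(k,\infty,\sigma)\le V$ holds permanently. Then

$$k_V(\sigma)\sim\frac{\ln^2(R/\sigma)}{\pi^2\ln V}\qquad(\sigma\to0).$$

For the upper bound, use (20) with a gain $V'<V$, and let $c\uparrow\pi\sqrt{\ln V'}$ and $V'\uparrow V$. For the lower bound, evaluate (22) at the integer part of $1-\epsilon$ times the stated value. There $\mathcal E\to V^{1/(1-\epsilon)}>V$. An unrecorded fractional history thus raises the settling time from at most logarithmic to exactly log-squared order in $1/\sigma$.

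## 5. CONCLUSIONS

This paper has determined the cost of an unrecorded history for nabla fractional agents of known order with exact state measurements. Under constant disturbances and Gaussian noise, the minimax error obeys (22) when $k=O(H)$ and $0\le\ln(R/\sigma)=O(\sqrt k)$. For smooth strongly convex objectives on strongly connected digraphs, a distributed protocol with a linear ESO attains it. For histories of unrestricted length, the optimal convergence with finite gain is root-exponential. Three questions remain open.

(i) The $o(1)$ term in (22) comes from a compactness argument. It is neither quantified nor claimed to be uniform in $\alpha$.

(ii) The protocol uses $\alpha$ and exact states. The corresponding law for an unknown order or for measurement noise is not proved here.

(iii) The observer stores all past data. It is not known here how much memory is needed to keep the optimal exponent.
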